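# How Many Design Points Can Be Fixed in Advance? A Sharp Trade-off in Constrained Linear Best Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the cost of choosing design points before seeing data in constrained linear best arm identification with covariate selection. The features have dimension $D$. The agent may sample $B$ distinct arm-covariate pairs, of which $n$ are fixed in advance. We show that the worst-case ratio between its asymptotic sample complexity and the unrestricted optimum is
$$
\left(1+\sqrt{\frac{uD}{(u-D)(B-u)}}\right)^{2},\qquad u=\max\{n,\sqrt{DB}\},
$$
up to a factor $1+o(1)$, whenever $n\ge D$, $B=O(D)$ and $B-n\to\infty$. The trade-off therefore has a threshold at the geometric mean of $D$ and $B$. Up to $\sqrt{DB}$ points can be fixed at no first-order cost, and the cost rises beyond that number. A two-stage algorithm attains the upper bound. The matching lower bound uses random matrix constructions that withstand every choice of design points and sampling ratios.

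## 1. Introduction

Best arm identification (BAI) with linear features lets observations at a few design points answer questions about many others. Hu, Zhou & Hu (2026) use this structure to find, for every covariate, the best arm that satisfies a stochastic constraint. Their agent samples only $D$ arm-covariate pairs, all chosen before the experiment, and their guarantees are relative to that choice.

Such restrictions arise in practice. In a clinical trial, each design point is a treatment cohort with its own setup cost. Some cohorts are written into the protocol, and a few more can be opened after an interim analysis. This raises a question: if $B$ design points are affordable, how many can be fixed in advance, and what does fixing more of them cost?

The question has two difficulties. First, the fixed points must be useful for every instance, although the optimal allocation depends on the unknown parameters. Second, the allocations with small support form a nonconvex set. The usual lower bound sees only their convex hull, so it does not detect the restriction.

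We obtain three results.

- We prove a lower bound on the worst-case loss, with the exact leading constant, as a function of $D$, $n$ and $B$. Two arms and one constraint suffice.
- We give a matching two-stage algorithm, whose guarantee holds in every dimension.
- We locate the threshold at $n=\sqrt{DB}$. When $1\ll k=B-D\ll D$, the agent can fix half of the $k$ extra points and still achieve the optimal loss $4D^2/k^2$.

Three lines of earlier work are relevant.

**Best Arm Identification.** The instance-dependent theory is due to Kaufmann et al. (2016) and Garivier & Kaufmann (2016). Linear versions were developed by Soare et al. (2014), Fiez et al. (2019) and Jedra & Proutiere (2020). These works, like Hu et al. (2026), take the set of available design points as given.

**Sparse Designs for a Known Target.** For special models, $D$ points lose nothing (de la Garza, 1954; Dette & Melas, 2011). For general features, the barrier method of Batson et al. (2012) replaces a known allocation by one on $B$ points at a loss of $(1-\sqrt{D/B})^{-2}$ (Boutsidis et al., 2014). Chkifa & Dolbeault (2024) obtain this factor with $D-1$ in place of $D$. Bartel (2026) finds the number of points needed for two-sided approximation, up to constants. In these results, every point may depend on the target. We achieve the same leading constant with $\sqrt{DB}$ points chosen without knowing the target, and show that both the constant and this number are optimal.

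**Designs for an Unknown Target.** Volumetric and spectral spanners select one set for all targets (Hazan & Karnin, 2016; Indyk et al., 2020). The local search bounds of Madan et al. (2019) and Bhaskara et al. (2023) give a loss of $DB/(B-D+1)$ when all $B$ points are fixed. Our algorithm starts the barrier method from such a spanner. Both ingredients are known. To our knowledge, the resulting trade-off and its matching lower bound are new.

## 2. Problem Formulation

We use the model of Hu et al. (2026). A *problem* consists of finite sets $\mathcal X$ of arms and $\mathcal C$ of covariates, a threshold $b$, and a known feature $\phi(z)\in\mathbb R^D$ and variance $\sigma_z^2>0$ for each pair $z\in\mathcal X\times\mathcal C$. The features span $\mathbb R^D$. An *instance* is an unknown pair of parameters $\mathcal P=(\theta,\beta)$. Its *answer* lists, for each covariate $c$, the solution of
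$$
\max_{x\in\mathcal X}\ \theta^\top\phi(x,c)\quad\text{s.t.}\quad \beta^\top\phi(x,c)\le b .
$$

**Assumption 2.1.** The instance is *regular*: each of these solutions exists and is unique, and $\beta^\top\phi(z)\ne b$ for all $z$. The problem has regular instances with at least two different answers.

**Assumption 2.2.** Sampling $z$ returns $\theta^\top\phi(z)$ and $\beta^\top\phi(z)$, each with independent $N(0,\sigma_z^2)$ noise.

**Design points.** Let $B>D$ and $0\le n<B$. An *$(n,B)$-algorithm* has a deterministic set $\mathcal Z_0$ of at most $n$ pairs, which depends only on the problem. It samples at most $B-n$ distinct pairs outside $\mathcal Z_0$, and may choose these adaptively and at random.

**Learning problem.** Given $\delta$, the algorithm stops at a time $\tau$ and outputs an answer. It is *$\delta$-PAC* if, on every regular instance, it stops with the correct answer with probability at least $1-\delta$.

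**Notation.** Write $k=B-D$, $m=B-n$ and $a_z=\phi(z)/\sigma_z$. An *allocation* $\omega$ is a probability vector on all pairs, and $\Lambda(\omega)=\sum_z\omega_za_za_z^\top$. Set $\|\mathcal P\|_\Lambda^2=\theta^\top\Lambda\theta+\beta^\top\Lambda\beta$. Let $\mathcal A(\mathcal P)$ be the set of regular instances whose answer differs from that of $\mathcal P$, and define
$$
\Gamma(\omega,\mathcal P)=\frac12\inf_{\tilde{\mathcal P}\in\mathcal A(\mathcal P)}\|\mathcal P-\tilde{\mathcal P}\|^2_{\Lambda(\omega)},\qquad
\mathcal H^*(\mathcal P)^{-1}=\max_\omega\Gamma(\omega,\mathcal P).
$$
This is the complexity in equation (35) of Hu et al. (2026), with every pair available for sampling. It is finite because regularity and the answer are preserved near a regular instance.

**Definition 2.3 (Price of the restriction).**
$$
R(D,n,B)=\sup_{\text{problems}}\ \inf_{\text{algorithms}}\ \sup_{\mathcal P\text{ regular}}\ \limsup_{\delta\to0}\frac{\mathbb E[\tau]}{\mathcal H^*(\mathcal P)\log(1/\delta)},
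$$
where the infimum is over $(n,B)$-algorithms that are $\delta$-PAC for every $\delta$.

## 3. Sample Complexity

This section shows that the price is asymptotically equal to
$$
\rho(D,n,B)=
\begin{cases}
\left(1-\sqrt{D/B}\right)^{-2}, & n\le\sqrt{DB},\\[4pt]
\left(1+\sqrt{\dfrac{nD}{(n-D)(B-n)}}\right)^{2}, & n\ge\sqrt{DB}.
\end{cases}
$$
The two expressions agree at $n=\sqrt{DB}$.

### 3.1. Sample Complexity Lower Bound

**Theorem 3.1.** *Consider any sequence of triples with $B-n\to\infty$ and $B/D$ bounded. Suppose that $n\ge D$ throughout, or that $\liminf B/D>1$. Then*
$$
R(D,n,B)\ge(1-o(1))\,\rho(D,n,B).
$$
*This holds even for problems with two arms.*

The proof first reduces the problem to linear algebra. Given vectors $v_1,\dots,v_N$, a *weight vector* is any $w\ge0$ with $\sum_iw_i\le1$. Write $V(w)=\sum_iw_iv_iv_i^\top$.

**Proposition 3.2.** *Let $v_1,\dots,v_N$ span $\mathbb R^D$, where $D\ge2$. Let $\omega^1,\dots,\omega^Q$ be probability vectors on $[N]$, and let $t>0$. Suppose that for every $I\subseteq[N]$ with $|I|\le n$ there is an $\ell$ such that no weight vector $w$ with at most $m$ support points outside $I$ satisfies $V(w)\succeq tV(\omega^\ell)$. Then $R(D,n,B)\ge1/t$, and problems with two arms suffice.*

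We call the $\omega^\ell$ *targets*. In the reduction, the objective parameter selects which nearly infeasible arms matter, and certifying those arms requires the information in one target.

When $m$ is proportional to $D$ and $n$ is above the threshold, each target lies in a random subspace whose size is tuned to $n$. When $m=o(D)$, the targets are uniform on points that the agent did not fix.

### 3.2. Sample Complexity Upper Bound

**Theorem 3.3.** *For all $B>D$ and $0\le n<B$, Algorithm 1 is a $\delta$-PAC $(n,B)$-algorithm, and on every regular instance*
$$
\limsup_{\delta\to0}\frac{\mathbb E[\tau]}{\log(1/\delta)}\le\rho(D,n,B)\,\mathcal H^*(\mathcal P).
$$

### 3.3. A Threshold at the Geometric Mean

**Corollary 3.4.** *Suppose $n\ge D$, $B=O(D)$ and $B-n\to\infty$. Then $R(D,n,B)\sim\rho(D,n,B)$. Moreover, $R(D,n,B)\sim R(D,D,B)$ if and only if $(n-\sqrt{DB})_+=o(B-D)$.*

When $B/D$ stays away from one, Theorem 3.1 also covers $n=0$. In that regime, fixing $\sqrt{DB}$ points loses nothing to first order against an agent that chooses all $B$ points adaptively. When $k=o(D)$, the corollary gives
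$$
R(D,n,B)\sim
\begin{cases}
4D^2/k^2, & m\ge k/2,\\[2pt]
D^2/\big(m(k-m)\big), & m\le k/2.
\end{cases}
$$

## 4. Two-Stage Design Algorithm

The first stage uses a pilot design that carries information about every pair.

**Lemma 4.1** (Madan et al., 2019; Bhaskara et al., 2023, Lemma 3.4). *For $j\ge D$, choose pairs $z_1,\dots,z_j$, with repetitions allowed, such that $A=\frac1j\sum_ia_{z_i}a_{z_i}^\top$ is nonsingular and no single exchange increases $\det A$. Then, for every pair $z$,*
$$
a_z^\top A^{-1}a_z\le\kappa:=\frac{jD}{j-D+1}.
$$

Consequently $\operatorname{tr}(\Lambda(\omega)A^{-1})\le\kappa$ for every allocation $\omega$. This trace is the potential of the barrier method, so one pilot serves as a starting point for all targets.

**Lemma 4.2.** *For every allocation $\omega$, every $\alpha>0$ and every integer $l\ge0$, there are pairs $z'_1,\dots,z'_l$, found greedily, such that*
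$$
A+\alpha\sum_{i=1}^la_{z'_i}a_{z'_i}^\top\succeq\left(\frac{l\alpha}{1+\alpha\kappa}+\frac1\kappa\right)\Lambda(\omega).
$$

---
**Algorithm 1** Two-Stage Design

1. If $n\ge\sqrt{DB}$, set $j=n$ and $\alpha=((B-j)\kappa)^{-1/2}$. Otherwise set $j=\lceil\sqrt{DB}\rceil$ and $\alpha=1/j$.
2. Choose the pilot of Lemma 4.1. Sample each entry $\lceil\sqrt{\log(1/\delta)}\rceil$ times and compute the weighted least squares estimate $\hat{\mathcal P}$.
3. Let $\hat\omega$ maximize $\Gamma(\cdot,\hat{\mathcal P})$. If $\hat{\mathcal P}$ is not regular, take any allocation.
4. Apply Lemma 4.2 to $\hat\omega$ with $l=B-j$. Give weight $1/j$ to each pilot entry and weight $\alpha$ to each new entry. Normalize to obtain an allocation $w$.
5. For $s=1,2,\dots$, bring the number of fresh samples of each $z$ to $\lceil sw_z\rceil$. Compute the weighted least squares estimate $\hat{\mathcal P}_s$ from these samples, and form
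$$
\mathcal E_s=\Big\{\tilde{\mathcal P}:\ \sqrt s\,\|\tilde{\mathcal P}-\hat{\mathcal P}_s\|_{\Lambda(w)}\le r_s\Big\},\qquad r_s=\sqrt{2D}+\sqrt{2\log(2s^2/\delta)}.
$$
Stop when $\mathcal E_s$ contains regular instances and they all have the same answer. Return that answer.

---

The first $n$ pilot entries form $\mathcal Z_0$. The design is revised only once.

## 5. Numerical Illustration

The table evaluates $\rho$ for $B=4D$. The last row shows the guarantee obtained by using the fixed points only for initial estimation and then sparsifying the optimal allocation afresh with $B-n$ points. That bound requires $B-n>D$. All entries are values of the formulas, not simulation results.

| $n/D$ | 1 | 2 | 3 | 3.5 | 3.9 |
|---|---|---|---|---|---|
| $\rho(D,n,4D)$ | 4 | 4 | 4.95 | 7.15 | 21.8 |
| $(1-\sqrt{D/(B-n)})^{-2}$ | 5.60 | 11.66 | none | none | none |

## 6. Conclusion

This paper gives the exact first-order price of fixing $n$ out of $B=O(D)$ design points, with a threshold at $\sqrt{DB}$. The results are worst-case and asymptotic in $\delta$, and the hard problems have many covariates and unequal variances. We do not determine the sharp price when $B-n$ is bounded, when $n/D\to\infty$, or when $n<D$ and $B-D=o(D)$. The effect of randomizing the fixed set is also left open.

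## A. Technical Appendices

Throughout, $L_\delta=\log(1/\delta)$.

### A.1. Proof of Proposition 3.2

We apply the standard change of measure along sample paths, which avoids taking a convex hull.

**Lemma A.1.** *Suppose the empirical allocation of a $\delta$-PAC algorithm always lies in a compact set $\Omega'$, and $\Gamma(\omega,\mathcal P)<1/h$ on $\Omega'$. Then $\liminf_{\delta\to0}\mathbb E[\tau]/L_\delta\ge h$.*

*Proof.* By compactness, there are finitely many $\tilde{\mathcal P}_i\in\mathcal A(\mathcal P)$ such that every $\omega\in\Omega'$ satisfies $\frac12\|\mathcal P-\tilde{\mathcal P}_i\|^2_{\Lambda(\omega)}<1/h$ for some $i$. Fix $\varepsilon\in(0,1/2)$ and let $T=(1-2\varepsilon)hL_\delta$. Let $E$ be the event that $\tau\le T$ and the output is the answer of $\mathcal P$.

Let $\omega(t)$ be the empirical allocation at time $t$. Under $\mathcal P$, the log-likelihood ratio $Z_i(t)$ of $\mathcal P$ against $\tilde{\mathcal P}_i$ equals $\frac t2\|\mathcal P-\tilde{\mathcal P}_i\|^2_{\Lambda(\omega(t))}$ plus a martingale whose increments have bounded variance. By Doob's inequality, all these martingales stay below $\varepsilon L_\delta$ until time $T$ with probability $1-o(1)$. Hence, outside an event of probability $o(1)$, $E$ implies $Z_i(\tau)\le(1-\varepsilon)L_\delta$ for some $i$. On the other hand,
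$$
\mathbb P_{\mathcal P}\big(E,\ Z_i(\tau)\le(1-\varepsilon)L_\delta\big)\le\delta^{-(1-\varepsilon)}\,\mathbb P_{\tilde{\mathcal P}_i}(E)\le\delta^\varepsilon .
$$
Thus $\mathbb P(\tau\le T)\le\mathbb P(E)+\delta\to0$. Let $\varepsilon\to0$. $\square$

**The problem.** Fix $\varepsilon\in(0,1)$ and set
$$
\Lambda_\ell=(1-\varepsilon)V(\omega^\ell)+\frac\varepsilon N\sum_iv_iv_i^\top\succ0 .
$$
Take $b=1$ and $\beta=-e_D$. For each $\ell$, choose a finite set $U_\ell$ of vectors $u$ with $\|u\|_{\Lambda_\ell^{-1}}=1$ and $u^\top\beta>0$, such that
$$
\max_{u\in U_\ell}|u^\top\Delta|>(1-\varepsilon)\|\Delta\|_{\Lambda_\ell}\quad\text{for all }\Delta\ne0 .
$$
A fine generic net of the unit sphere of $\|\cdot\|_{\Lambda_\ell^{-1}}$, with signs adjusted, has these properties. Let $\eta\in(0,1)$ be small. There are two arms $x_1,x_2$ and two kinds of covariates.

- For $i\in[N]$, let $\phi(x_1,i)=\sigma v_i$ and $\phi(x_2,i)=\sigma v_i+e_D$. Here $\sigma>0$ is small enough that $|\sigma\beta^\top v_i|\le1/2$ for all $i$. The pair $(x_1,i)$ has variance $\sigma^2$, so $a_{(x_1,i)}=v_i$.
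- For $j\in[Q]$ and $u\in U_j$, let
$$
\phi(x_1,(j,u))=\frac{u}{u^\top\beta+\eta^j},\qquad \phi(x_2,(j,u))=\phi(x_1,(j,u))-e_1+je_D .
$$

Every pair $z$ not of the form $(x_1,i)$ receives a variance so large that $a_za_z^\top\preceq\varepsilon\Lambda_\ell$ for all $\ell$.

**The instances.** Let $\mathcal P_\ell=(\theta_\ell,\beta)$ with $\theta_\ell=(\ell+\frac12)e_1+e_D$. All arms are strictly feasible. Arm $x_1$ is best exactly at the covariates $(j,u)$ with $j\le\ell$. Every objective gap is at least $1/2$, and $x_2$ always has a negative constraint mean.

The features are bounded uniformly in $\eta$. Hence there is an $r_0>0$, independent of $\eta$ and $\ell$, such that within $\Lambda_\ell$-distance $r_0$ of $\mathcal P_\ell$ the objective orderings are unchanged and $x_2$ stays feasible. A regular instance $(\tilde\theta,\beta+\Delta)$ in this ball has a different answer if and only if
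$$
u^\top\Delta>\eta^j\quad\text{for some }j\le\ell,\ u\in U_j. \tag{1}
$$
Choose $\eta<(1-\varepsilon)r_0$ such that $\eta\|u\|_{\Lambda_\ell^{-1}}<1$ for all $\ell$ and all $u\in\bigcup_jU_j$. Then (1) fails whenever $\|\Delta\|_{\Lambda_\ell}\le\eta^\ell$. Since $\Lambda_\ell$ is the information matrix of an allocation,
$$
\mathcal H^*(\mathcal P_\ell)^{-1}\ge\eta^{2\ell}/2 .
$$

**The comparison.** Given an $(n,B)$-algorithm, let $I=\{i:(x_1,i)\in\mathcal Z_0\}$ and take $\ell$ from the hypothesis. Let $\Omega'$ be the compact set of allocations with at most $m$ support points outside $\mathcal Z_0$. For $\omega\in\Omega'$, put $w_i=\omega_{(x_1,i)}$, so that $\Lambda(\omega)\preceq V(w)+\varepsilon\Lambda_\ell$. The hypothesis gives a $\Delta\ne0$ with
$$
\|\Delta\|^2_{\Lambda(\omega)}\le\Big(\frac t{1-\varepsilon}+\varepsilon\Big)\|\Delta\|^2_{\Lambda_\ell}.
$$
Scale it so that $\|\Delta\|_{\Lambda_\ell}=\eta^\ell/(1-\varepsilon)$, and choose its sign so that (1) holds with $j=\ell$. Then $(\theta_\ell,\beta+\Delta)$ lies in the closure of $\mathcal A(\mathcal P_\ell)$, and so
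$$
\Gamma(\omega,\mathcal P_\ell)\le\frac{t/(1-\varepsilon)+\varepsilon}{(1-\varepsilon)^2}\,\mathcal H^*(\mathcal P_\ell)^{-1}.
$$
Apply Lemma A.1 and let $\varepsilon\to0$. $\square$

### A.2. A Uniform Marchenko–Pastur Law

Call an $N\times d$ matrix *Gaussian* if its entries are independent $N(0,1/d)$. Let $G$ be such a matrix, with $d$ strictly increasing and $N/d\to c\in(1,\infty)$. By the standard Gaussian tail bounds, almost surely its singular values lie in $[\sqrt c-1-o(1),\sqrt c+1+o(1)]$ and its row norms tend to one uniformly.

We use the following form of the Marchenko–Pastur theorem (Silverstein & Bai, 1995). Suppose $T$ is deterministic and symmetric, and its spectral distribution converges weakly to a probability measure $H$ on $\mathbb R$. Then the spectral distribution of $G^\top TG$ converges almost surely to a probability measure $\nu=\nu_{c,H}$. The transform $s=s(z)=\int(v-z)^{-1}d\nu(v)$ satisfies
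$$
1+zs=c\int\psi(vs)\,dH(v),\qquad\psi(x)=\frac x{1+x}, \tag{2}
$$
for $\operatorname{Im}z>0$. The theorem is stated for diagonal $T$, and rotation invariance gives the symmetric case.

The agent chooses its weights with knowledge of $G$, so we need a uniform version.

**Lemma A.2.** *Let $Y$ be deterministic matrices with $N$ columns, $O(d)$ rows and bounded operator norm. Almost surely, the following holds along every subsequence and for all choices, possibly depending on $G$, of*
$$
T=Y^\top\operatorname{diag}(x)Y-\operatorname{diag}(y),\qquad x\ge0,\quad \textstyle\sum_ix_i=O(d),\quad\|y\|_\infty=O(1).
$$
*If the spectral distribution of $T$ converges weakly to $H$, then that of $G^\top TG$ converges to $\nu=\nu_{c,H}$. Moreover, for every real $z<\inf\operatorname{supp}\nu$, we have $s(z)>0$ and $\inf\operatorname{supp}H>-1/s(z)$, and (2) holds.*

*Proof.* We use the concentration method of Guionnet & Zeitouni (2000). Fix the implicit constants, an $\varepsilon>0$, and a monotone Lipschitz function $h:\mathbb R\to[0,1]$. Put $F_T(G)=d^{-1}\operatorname{tr}h(G^\top TG)$.

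Set the entries $x_i>1/\varepsilon$ to zero. This changes $T$ by a matrix of rank $O(\varepsilon d)$, so by interlacing it changes $F_T$ by $O(\varepsilon)$. Next round $x$ and $y$ to multiples of $\varepsilon$. On the set $\mathcal G=\{\|G\|\le2+\sqrt c\}$, this changes $F_T$ by another $O(\varepsilon)$. Only $e^{O_\varepsilon(d)}$ matrices $T$ remain, each of norm $O_\varepsilon(1)$.

For each of them, the Hoffman–Wielandt inequality shows that $F_T$ is $O_\varepsilon(d^{-1/2})$-Lipschitz on $\mathcal G$ in the Frobenius norm. Extend it to a $[0,1]$-valued function on all matrices with the same Lipschitz constant. Gaussian concentration bounds the probability that this extension deviates from its mean by $\varepsilon$ by $e^{-\Omega_\varepsilon(d^2)}$. Also $\mathbb P(G\notin\mathcal G)=e^{-\Omega(d)}$. A union bound and the Borel–Cantelli lemma, followed by $\varepsilon\to0$, give
$$
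\sup_T|F_T(G)-\mathbb EF_T(G)|\to0\quad\text{almost surely}.
$$
Take countably many constants and a countable convergence-determining family of functions $h$. The first claim now follows from the cited theorem.

The last claim is due to Silverstein & Choi (1995), and we recall the argument. To the left of $\operatorname{supp}\nu$, the function $s$ is analytic, with $s>0$, $s'>0$ and $s(-\infty)=0$. With $\zeta=-1/s$, equation (2) reads
$$
z=\zeta-c\zeta\Big(1+\zeta\int\frac{dH(v)}{v-\zeta}\Big).
$$
The map $z\mapsto\zeta$ is locally conformal. So the Stieltjes transform of $H$ extends analytically, with real values, across the open half-line swept out by $\zeta$. By Stieltjes inversion, $H$ has no mass there, and (2) extends by continuity. $\square$

We also use the elementary inequality
$$
(1+\gamma)^2\psi(x)\le x+\gamma^2\,\mathbb I(x>0)\qquad(x,\gamma\ge0), \tag{3}
$$
which for $x>0$ is equivalent to $(x-\gamma)^2\ge0$. For distributions on $[0,\infty)$, neither the mean nor the mass of $(0,\infty)$ can increase in a weak limit. Bounded means also give tightness. Below, we pass to convergent subsequences without further comment.

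### A.3. Configurations with Few Omitted Points

**Lemma A.3.** *Suppose $p\to\infty$, $p=O(k)$ and $k=O(D)$. There are $B+p$ vectors spanning $\mathbb R^D$ with the following property, uniformly over all sets $J$ of $p$ indices and all weight vectors $w$ that vanish on $J$:*
$$
V(w)\succeq t\sum_{j\in J}v_jv_j^\top\quad\Longrightarrow\quad t\le(1+o(1))\frac{(\sqrt{k+p}-\sqrt p)^2}{BD}.
$$

*Proof.* It suffices to argue along subsequences on which $B/D$, $k/D$ and $p/D$ have limits $\bar B$, $\bar k$ and $\bar p$.

First assume $\bar k>0$, and take the rows of a Gaussian $(B+p)\times D$ matrix. Suppose the premise holds infinitely often with $t=\lambda/D$, for a constant $\lambda>0$. Put $x=Dw$. We must show that
$$
\bar B\lambda\le\Big(\sqrt{\bar k+\bar p}-\sqrt{\bar p}\Big)^2 .
$$

**The case $\bar p>0$.** Apply Lemma A.2 to $T=\operatorname{diag}(x-\lambda\mathbf 1_J)$, for which $G^\top TG\succeq0$. The measure $cH$ has mass $\bar p$ at $-\lambda$. Its restriction to $(0,\infty)$ has mass at most $\bar B$ and first moment at most one. For $z<0$, we obtain $\xi:=\lambda s<1$. Equation (2), together with (3) for $\gamma=s/\bar B$, gives
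$$
1+zs+\frac{\bar p\,\xi}{1-\xi}\le\frac{\bar Bs}{\bar B+s}.
$$
As $z\uparrow0$, $s$ increases to a finite limit, and this inequality keeps $\xi$ away from one. In the limit, $\bar Bs/(\bar B+s)\ge1$, and therefore
$$
\bar k-\frac{\bar p\,\xi}{1-\xi}\ge\frac{\bar B^2}{\bar B+s}\ge\frac{\bar B}s=\frac{\bar B\lambda}\xi .
$$
Multiplying by $\xi$ and using the AM–GM inequality yields
$$
\bar B\lambda\le\bar k+2\bar p-(\bar k+\bar p)(1-\xi)-\frac{\bar p}{1-\xi}\le\Big(\sqrt{\bar k+\bar p}-\sqrt{\bar p}\Big)^2 .
$$

**The case $\bar p=0$.** Fix a rational $\varepsilon>0$ and round $x$ up to multiples of $\varepsilon$. This preserves the premise and leaves $e^{O_\varepsilon(D)}$ choices of $(J,x)$, with $\sum_ix_i\le D+\varepsilon B$. Let $M=\sum_ix_iv_iv_i^\top+\varepsilon I$. The premise gives $v_j^\top M^{-1}v_j\le1/\lambda$ for $j\in J$.

For fixed $(J,x)$, the rows in $J$ are independent of $M$. Bernstein's inequality for weighted chi-square variables gives
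$$
\mathbb P\Big(\frac1p\sum_{j\in J}v_j^\top M^{-1}v_j<\frac1D\operatorname{tr}M^{-1}-\varepsilon\Big)\le e^{-\Omega_\varepsilon(pD)}.
$$
Since $p\to\infty$, almost surely none of these events occurs for large $D$. Lemma A.2 with $T=\operatorname{diag}(x)$ and $z=-\varepsilon$, together with (3), now gives
$$
s\le\frac1\lambda+\varepsilon,\qquad 1\le\varepsilon s+\frac{\bar Bs'}{\bar B+s'},\quad\text{where } s'=(1+\varepsilon\bar B)s .
$$
The right side of the second inequality is increasing in $s$. Substituting the first inequality and letting $\varepsilon\to0$ gives $1\le\bar B/(\bar B\lambda+1)$. That is, $\bar B\lambda\le\bar k$.

**The case $\bar k=0$.** We lift a smaller configuration by repeating the coordinates of its linear dependencies. Bukh & Cox (2020) use a similar device.

Fix a large integer $L$, and put $d=L(k+p)$ and $N_0=d+k+p$. The cases above, with $(d,d+k)$ in place of $(D,B)$, provide vectors $v^0_1,\dots,v^0_{N_0}$ spanning $\mathbb R^d$. Partition $[B+p]$ into $N_0$ classes, each of size at least $q=\lfloor(B+p)/N_0\rfloor$. Let $\mathcal F\subset\mathbb R^{B+p}$ consist of the vectors whose class sums have the form $F_i=\vartheta^\top v_i^0$ for some $\vartheta\in\mathbb R^d$. This imposes $k+p$ independent conditions, so $\dim\mathcal F=D$. Take the coordinate functionals on $\mathcal F$ as the vectors $v_i$. The premise becomes
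$$
\sum_iw_if_i^2\ge t\sum_{j\in J}f_j^2\qquad\text{for all }f\in\mathcal F .
$$

If two indices $j,j'\in J$ share a class, then $f=e_j-e_{j'}$ forces $t\le0$. Otherwise $J$ meets a set $J_0$ of exactly $p$ classes. Given $\vartheta$, place $F_i$ on the element of $J$ in each class $i\in J_0$, and spread $F_i$ evenly over each other class. With $W_i$ the total weight of class $i$, we get
$$
\sum_{i\notin J_0}W_iF_i^2\ge q^2t\sum_{i\in J_0}F_i^2 .
$$
The property of the smaller configuration gives $q^2t\le(1+o(1))(\sqrt{k+p}-\sqrt p)^2/d^2$. Finally, $qd\sim DL/(L+1)$ and $B\sim D$. Since $L$ is arbitrary, the claim follows. $\square$

### A.4. Proof of Theorem 3.1

The hypotheses force $D\to\infty$. Pass to a subsequence on which $n/D\to\bar n$ and $B/D\to\bar B$. There are three cases, and in each we verify the hypothesis of Proposition 3.2.

**Case 1: $\bar B>1$ and $\bar n^2\le\bar B$.** Take the rows of a Gaussian $LD\times D$ matrix, and let the only target $\omega^1$ be uniform. For large $D$, we have $V(\omega^1)\succeq(1-\varepsilon_L)I/D$, where $\varepsilon_L\to0$ as $L\to\infty$.

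Fix $t>0$, and suppose that infinitely often some $w$ with at most $B$ support points has $V(w)\succeq tI/D$. Apply Lemma A.2 to $T=\operatorname{diag}(Dw)$. For every $z<t$, (2) and (3) give
$$
(1+\gamma)^2(1+zs)\le s+\gamma^2\bar B .
$$
Choose $\gamma=1/(\sqrt{\bar B}-1)$, so that $(1+\gamma)^2=\gamma^2\bar B=\lim\rho$. Then $z\le1/\lim\rho$, and hence $t\le1/\lim\rho$. Proposition 3.2 gives $\liminf R\ge(1-\varepsilon_L)\lim\rho$. Let $L\to\infty$.

**Case 2: $\sqrt{\bar B}<\bar n<\bar B$.** Fix $n_0\in(\sqrt{\bar B},\bar n)$ and define
$$
\gamma_0=\frac1{n_0-1},\qquad\gamma_1=\sqrt{\frac{1+\gamma_0}{\bar B-n_0}},\qquad\rho_0=(1+\gamma_1)^2 .
$$
Then $\rho_0\to\lim\rho$ as $n_0\uparrow\bar n$. The inequality $n_0^2>\bar B$ is equivalent to $\gamma_1>\gamma_0$, so there is an $\bar r>0$ with
$$
\rho_0=\frac{1+\gamma_0}{\bar r}+(1+\gamma_0)^2. \tag{4}
$$

*Construction.* Let $r=\lfloor\bar rD\rfloor$. Choose an integer $Q$ with $Q\bar r>1$ and $\bar n/Q\le\bar n-n_0$. Fix Gaussian $Lr\times r$ matrices $X$, with rows $X_i^\top$, that have the almost sure properties of Appendix A.2 for $Y=I$. Then fix Gaussian $Qr\times D$ matrices $G$ that have them for $Y=I_Q\otimes X$. Split $G$ into blocks $G_1,\dots,G_Q$ of $r$ rows.

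Cluster $j$ consists of the vectors $G_j^\top X_i$ for $i\in[Lr]$, and the target $\omega^j$ is uniform on it. The clusters together span $\mathbb R^D$, and
$$
V(\omega^j)\succeq(1-\varepsilon_L)\,G_j^\top G_j/r .
$$
Given $I$, choose a cluster $\ell$ that contains at most $n/Q$ points of $I$. Fix $t>0$. Suppose that, infinitely often, there are $I$ and a weight vector $w$ with at most $m$ support points outside $I$ such that $V(w)\succeq(t/r)G_\ell^\top G_\ell$. We show that $t\le1/\rho_0$.

Along a subsequence, $\ell$ is constant and the weight outside cluster $\ell$ tends to some $P$. The support sizes outside and inside that cluster, divided by $D$, tend to some $n'$ and $m'$, with
$$
n'+m'\le\bar B,\qquad m'\le\bar B-n_0. \tag{5}
$$

*Two applications of the spectral law.* Let $w^{(j)}$ be the weights in cluster $j$, and put $W_j=X^\top\operatorname{diag}(Dw^{(j)})X$. By Lemma A.2, along a further subsequence each $W_j$ has a limiting spectral distribution $\nu_j$. Counting ranks and traces gives
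$$
\bar r\sum_{j\ne\ell}\nu_j((0,\infty))\le n',\qquad \bar r\sum_{j\ne\ell}\int v\,d\nu_j\le P .
$$
Let $T$ be block diagonal, with blocks $W_j$ for $j\ne\ell$ and $W_\ell-(tD/r)I$ in position $\ell$. Our supposition says that $G^\top TG\succeq0$. Apply Lemma A.2 to $G$ at a point $z<0$, and let $s=s(z)$. The support condition in that lemma gives
$$
\zeta:=t/\bar r-1/s<\inf\operatorname{supp}\nu_\ell .
$$
Define
$$
q=\int\frac{d\nu_\ell(v)}{v-\zeta}>0,\qquad\chi=\frac qs,\qquad e=\bar r(1-\chi).
$$
Block $\ell$ contributes $\bar r\int\psi((v-t/\bar r)s)\,d\nu_\ell(v)=e$ to the right side of (2). Bounding the other blocks by (3), we obtain, for every $\gamma\ge0$,
$$
(1+\gamma)^2(1+zs-e)\le Ps+\gamma^2n'. \tag{6}
$$
Now apply (2) to $W_\ell$ at the point $\zeta$, and multiply by $\bar r$. The left side becomes $\bar r(1+\zeta q)=e+tq$. Inequality (3) with $\gamma_1$ gives
$$
\rho_0(e+tq)\le(1-P)q+\gamma_1^2m'. \tag{7}
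$$

*Combining the inequalities.* Take $\gamma=\min\{\gamma_0,\gamma_1/\sqrt\chi\}$. Since $\chi\gamma^2\le\gamma_1^2$, (5) implies
$$
\chi\gamma^2n'+\gamma_1^2m'\le\chi\gamma^2n_0+\gamma_1^2(\bar B-n_0)=\chi\gamma^2n_0+1+\gamma_0 .
$$
Adding $\chi$ times (6) to (7) therefore yields
$$
\rho_0tq+F(\chi)\le q\big(1+(1+\gamma_0)^2|z|\big), \tag{8}
$$
where
$$
F(\chi)=\rho_0e+\chi\big[(1+\gamma)^2(1-e)-\gamma^2n_0\big]-(1+\gamma_0).
$$

We claim that $F\ge0$. If $\chi\le(\gamma_1/\gamma_0)^2$, then $\gamma=\gamma_0$. Since $\gamma_0n_0=1+\gamma_0$, the bracket equals $(1+\gamma_0)-(1+\gamma_0)^2e$. Substituting $\chi=1-e/\bar r$ and (4) gives
$$
F(\chi)=(1+\gamma_0)^2e^2/\bar r\ge0 .
$$
If $\chi\ge(\gamma_1/\gamma_0)^2>1$, then
$$
F(\chi)=\big[(\sqrt\chi+\gamma_1)^2-\rho_0\big]\big[1+\bar r(\chi-1)\big]+\rho_0-\gamma_1^2n_0-(1+\gamma_0).
$$
Both brackets are positive and increasing in $\chi$. Hence $F(\chi)\ge F((\gamma_1/\gamma_0)^2)\ge0$.

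Dividing (8) by $q$ and letting $z\uparrow0$ proves $t\le1/\rho_0$. Proposition 3.2 gives $\liminf R\ge(1-\varepsilon_L)\rho_0$. Let $L\to\infty$ and $n_0\uparrow\bar n$.

**Case 3: $n\ge D$ and $m=o(D)$.** This is the only remaining possibility. Take the $B+p$ vectors of Lemma A.3, and let the targets be the uniform distributions on all sets of $m+p$ indices. Given $I$, choose a target whose support is disjoint from $I$. Any $w$ with at most $m$ support points outside $I$ vanishes on at least $p$ indices of that support. Lemma A.3 and Proposition 3.2 therefore give
$$
R(D,n,B)\ge(1-o(1))\frac{BD}{(m+p)(\sqrt{k+p}-\sqrt p)^2}. \tag{9}
$$
Let $m/k\to a\in[0,1]$. If $a>0$, then $k=o(D)$, $B\sim D$ and $\sqrt{DB}-D\sim k/2$.

- If $a=0$, take $p=\lceil\sqrt m\rceil$. The right side of (9) is asymptotic to $BD/(mk)$, and so is $\rho$.
- If $0<a<1/2$, take $p=\lceil m^2/(k-2m)\rceil$. Then $m+p\sim m(k-m)/(k-2m)$ and $(\sqrt{k+p}-\sqrt p)^2\sim k-2m$. The right side of (9) is asymptotic to $D^2/(m(k-m))$, and so is $\rho$.
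- If $a\ge1/2$, take $p=Lk$. The denominator in (9) is at most $(k+p)k^2/(4p)=(1+1/L)k^2/4$. Here $\rho\sim4D^2/k^2$, so letting $L\to\infty$ completes the proof. $\square$

### A.5. Proofs of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* Append $a_z$ to the $j$ pilot vectors, and let $S=jA+a_za_z^\top$. The $j+1$ leverage scores $a^\top S^{-1}a$ sum to $D$. Deleting a vector multiplies $\det S$ by one minus its score. By local optimality, $a_z$ has the smallest score, which is at most $D/(j+1)$. This score equals $y/(1+y)$ with $y=a_z^\top(jA)^{-1}a_z$. Hence $y\le D/(j-D+1)$. $\square$

*Proof of Lemma 4.2.* We run the lower barrier step of Batson et al. (2012), starting from $M=A$. Put $\Lambda=\alpha\Lambda(\omega)$, which we may assume is nonzero, and $h=1/(1+\alpha\kappa)$. We maintain
$$
M\succ0,\qquad\Phi:=\operatorname{tr}(\Lambda M^{-1})\le\alpha\kappa .
$$
This holds initially by Lemma 4.1.

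Since $h\Phi<1$, the matrix $M'=M-h\Lambda$ is positive definite. If $\Lambda M^{-1}$ has eigenvalues $\lambda_i\ge0$, then $\Lambda M'^{-1}$ has eigenvalues $\mu_i=\lambda_i/(1-h\lambda_i)$. With $S=\sum_i\lambda_i\mu_i$, the potential rises to $\Phi+hS$. Adding $\alpha a_za_z^\top$ to $M'$ then lowers it by
$$
\frac{\alpha\,a_z^\top M'^{-1}\Lambda M'^{-1}a_z}{1+\alpha\,a_z^\top M'^{-1}a_z}.
$$
Averaging the numerator and the denominator over $\omega$ shows that some $z$ achieves at least $\sum_i\mu_i^2/(1+\Phi+hS)$. By the Cauchy–Schwarz inequality and $h(1+\Phi)\le1$,
$$
\sum_i\mu_i^2=S+h\sum_i\lambda_i\mu_i^2\ge S+\frac{hS^2}\Phi\ge hS(1+\Phi+hS).
$$
Thus $M'+\alpha a_za_z^\top$ satisfies the invariant. After $l$ steps,
$$
A+\alpha\sum_ia_{z_i'}a_{z_i'}^\top-lh\Lambda=M\succeq\Lambda/(\alpha\kappa),
$$
which is the claim. $\square$

### A.6. Proof of Theorem 3.3

**Quality of the design.** We first show that $\Lambda(w)\succeq\Lambda(\hat\omega)/\rho$. Before normalization, the total weight is $1+(B-j)\alpha$. If $n\ge\sqrt{DB}$, Lemma 4.2 gives at least the factor
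$$
\frac{m\alpha}{(1+\alpha\kappa)(1+m\alpha)}=\big(1+\sqrt{\kappa/m}\big)^{-2}\ge\frac1\rho .
$$
Otherwise $j=\lceil\sqrt{DB}\rceil\le B$, and it gives the factor
$$
\frac{j-D+1}B\Big(\frac{B-j}{j+1}+\frac1D\Big)\ge\Big(1-\frac D{j+1}\Big)\frac{B-j+1}B\ge\big(1-\sqrt{D/B}\big)^2=\frac1\rho .
$$
Hence $\Gamma(w,\mathcal P)\ge\Gamma(\hat\omega,\mathcal P)/\rho$.

As $\delta\to0$, $\hat{\mathcal P}\to\mathcal P$ in probability. Near $\mathcal P$, the set $\mathcal A(\cdot)$ is constant, and $\sqrt{2\Gamma(\omega,\cdot)}$ is the distance to this set. This distance is Lipschitz uniformly in $\omega$. Therefore $\Gamma(\hat\omega,\mathcal P)\to\mathcal H^*(\mathcal P)^{-1}$ in probability.

**Correctness.** Condition on $w$. The design of the second stage is then deterministic, and its information matrix in round $s$ dominates $s\Lambda(w)$. So $\xi_s=\sqrt s\,\|\hat{\mathcal P}_s-\mathcal P\|_{\Lambda(w)}$ is bounded by the norm of a standard Gaussian vector in $\mathbb R^{2D}$. It follows that $\mathbb P(\mathcal P\notin\mathcal E_s)\le\delta/(2s^2)$. A wrong answer requires one of these events, and their probabilities sum to less than $\delta$.

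**Stopping time.** The allocation $w$ takes finitely many values. Each has $\Lambda(w)\succ0$, and hence $\Gamma:=\Gamma(w,\mathcal P)>0$. By the triangle inequality, the algorithm has stopped by round $s$ if $\mathcal P\in\mathcal E_s$ and $\xi_s<\sqrt{2s\Gamma}-r_s$. In particular, it stops almost surely.

Fix $\varepsilon>0$. For small $\delta$ and all $s\ge(1+\varepsilon)L_\delta/\Gamma$, we have $\sqrt{2s\Gamma}-r_s\ge c_0\sqrt s$, with $c_0>0$ independent of $\delta$ and $s$. The probability of continuing past such a round is at most $\delta/(2s^2)+\mathbb P(\xi_s\ge c_0\sqrt s)$, which is summable uniformly in $\delta$. The first stage uses $O(\sqrt{L_\delta})$ samples, and the first $s$ rounds use at most $s+B$. Hence
$$
\mathbb E[\tau\mid w]\le(1+o(1))\,L_\delta/\Gamma(w,\mathcal P).
$$
The variable $1/\Gamma(w,\mathcal P)$ is bounded, and it is at most $(1+\varepsilon)\rho\,\mathcal H^*(\mathcal P)$ with probability tending to one. Take expectations and let $\varepsilon\to0$. $\square$

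### A.7. Proof of Corollary 3.4

Theorems 3.1 and 3.3 give $R\sim\rho$, both for $n$ and for $D$ in place of $n$. Put $u=\max\{n,\sqrt{DB}\}$. Then
$$
\frac{(u-D)(B-u)}u=(\sqrt B-\sqrt D)^2(1-\xi^2),\qquad\xi=\frac{u-\sqrt{DB}}{\sqrt u\,(\sqrt B-\sqrt D)} .
$$
Thus $\rho=(1+\gamma/\sqrt{1-\xi^2})^2$, where $\gamma=\sqrt D/(\sqrt B-\sqrt D)$ is bounded away from zero. It follows that $\rho(D,n,B)\sim\rho(D,D,B)$ if and only if $\xi\to0$. Since $B=O(D)$, the denominator of $\xi$ has order $B-D$, which proves the claim. $\square$
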